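# Multi-level Holdout Variance Reduced Estimator for Coupled Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction finds an $\epsilon$-stationary point of a non-convex stochastic objective with $\mathcal O(\epsilon^{-3})$ samples. For coupled compositional objectives $\frac1m\sum_{i=1}^m f_i(g_i(\mathbf w))$ with general smooth $f_i$, the best known bound of this order is $\mathcal O(m\epsilon^{-3})$, obtained by tracking all $m$ inner mappings to accuracy $\epsilon$. *Must every block be tracked accurately?* We show that it need not be. Our Multi-level Holdout Variance Reduced (MHVR) estimator tracks all blocks coarsely and a few random blocks finely, and it prevents the iterates from overfitting those few. Under the same assumptions, it attains a sample complexity of $\widetilde{\mathcal O}(p^{3/2}\epsilon^{-3}+m\epsilon^{-2})$, where $p$ is the output dimension of $g_i$. For fixed $p$ and $m=\mathcal O(\epsilon^{-1})$, this is $\widetilde{\mathcal O}(\epsilon^{-3})$. In the same regime, when each $g_i$ is an average of $n$ terms, we improve $\mathcal O(m\sqrt n\,\epsilon^{-2})$ to $\widetilde{\mathcal O}(\sqrt{mn}\,\epsilon^{-2})$. We also improve the complexity under the Polyak-Łojasiewicz (PL) condition.

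## 1 Introduction

We study Finite-sum Coupled Compositional Optimization (FCCO) (Wang and Yang, 2022):
$$\min_{\mathbf w\in\mathbb R^d}F(\mathbf w):=\frac1m\sum_{i=1}^m f_i(g_i(\mathbf w)).\tag{1}$$
The outer functions $f_i:\mathbb R^p\to\mathbb R$ are known. Each inner mapping $g_i$, called a block, is available through unbiased estimates $g_i(\cdot;\xi)$ and $\nabla g_i(\cdot;\xi)$. In applications such as AUC and average precision maximization, $m$ and $d$ are large while $p$ is 1 or 2. We also treat the finite-sum case
$$g_i(\mathbf w)=\frac1n\sum_{j=1}^n g_i(\mathbf w;\xi_{ij}).\tag{2}$$

Jiang et al. (2022) introduced the MSVR estimator, which updates a sampled block by
$$\mathbf u_t^i=(1-\beta_t)\mathbf u_{t-1}^i+\beta_t g_i(\mathbf w_t;\xi)+\gamma_t\big(g_i(\mathbf w_t;\xi)-g_i(\mathbf w_{t-1};\xi)\big).$$
Working in the regime $m=\mathcal O(\epsilon^{-1})$, they obtained complexities of $\mathcal O(m\epsilon^{-3})$ for (1) and $\mathcal O(m\sqrt n\,\epsilon^{-2})$ for (2). Recently, Jiang et al. (2026) reduced these to $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\sqrt{mn}\,\epsilon^{-2})$ when every $\nabla f_i$ is linear. For non-linear $\nabla f_i$, their bounds are unchanged.

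The factor $m$ has a simple origin. Tracking one block to accuracy $h$ costs about $h^{-2}$ samples per unit of distance travelled. The iterates travel a distance of order $\epsilon^{-1}$, and MSVR tracks $m$ blocks with $h=\epsilon$.

Since $\nabla F$ is an average, multi-level Monte Carlo suggests tracking only $h^2/\epsilon^2$ random blocks at each accuracy $h$. However, once the iterates depend on these blocks, the blocks are no longer an independent sample. Redrawing them at every step restores independence but costs $\widetilde{\mathcal O}(\epsilon^{-4})$. This leads to the following question.

> *Can a few finely tracked blocks be reused along a trajectory that depends on them, so that the factor $m$ disappears for general smooth outer functions?*

We answer it affirmatively for fixed $p$. Our contributions are as follows.

- We construct the MHVR estimator, which has root-mean-square error $\mathcal O(\epsilon)$ along an adaptive path of unit length and uses $\widetilde{\mathcal O}(p^{3/2}\epsilon^{-2}+m\epsilon^{-1})$ samples.
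- For (1), we obtain the complexity $\widetilde{\mathcal O}(p^{3/2}\epsilon^{-3}+m\epsilon^{-2})$. For fixed $p$, and up to logarithms, this beats both $m\epsilon^{-3}$ and $\epsilon^{-4}$ whenever $1\ll m\ll\epsilon^{-2}$.
- We obtain corresponding improvements for PL objectives and for (2); see Table 1.

**Table 1:** Sample complexities for fixed $p$ and $m=\mathcal O(\epsilon^{-1})$, omitting constants and logarithms. NC means non-convex. The PL column assumes $\epsilon\le\mu$.

| Method | NC | PL | NC, finite-sum | Extra assumption |
|---|---|---|---|---|
| SOX (Wang and Yang, 2022) | $m\epsilon^{-4}$ | $m\mu^{-2}\epsilon^{-1}$ | – | – |
| MSVR-v1 (Jiang et al., 2022) | $\epsilon^{-4}$ | $\mu^{-2}\epsilon^{-1}$ | – | – |
| MSVR-v2/v3 (Jiang et al., 2022) | $m\epsilon^{-3}$ | $m(\mu\epsilon)^{-1}$ | $m\sqrt n\,\epsilon^{-2}$ | – |
| He and Kasiviswanathan (2023) | $\epsilon^{-3.5}$ | – | – | higher-order smoothness |
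| Jiang et al. (2026) | $\epsilon^{-3}$ | $(\mu\epsilon)^{-1}$ | $\sqrt{mn}\,\epsilon^{-2}$ | linear $\nabla f_i$ |
| **MHVR** | $\epsilon^{-3}$ | $(\mu\epsilon)^{-1}+m(\mu\epsilon)^{-1/2}$ | $\sqrt{mn}\,\epsilon^{-2}$ | – |

## 2 Related work

SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019) track a gradient through its increments. The resulting $\epsilon^{-3}$ rate is optimal under mean-squared smoothness (Arjevani et al., 2023). Our basic tracker arranges the increments in a binary tree, as in Asi et al. (2021). It estimates each increment by the median-of-means rule of Nemirovski and Yudin (1983).

FCCO is a special case of conditional stochastic optimization (CSO). Multi-level Monte Carlo (Giles, 2008) gives a complexity of order $\epsilon^{-4}$ for CSO (Hu et al., 2021; Şen et al., 2026). Hu et al. (2024) combine it with SPIDER for general biased oracles. When $\nabla f_i$ is only Lipschitz, however, the level differences are small while their Lipschitz constants need not be, and we know of no $\epsilon^{-3}$ bound by that route. He and Kasiviswanathan (2023) reach $\epsilon^{-3.5}$ by assuming four bounded derivatives of $\nabla f_i$ and higher moments of the noise.

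Sample reuse is the subject of adaptive data analysis (Dwork et al., 2015). Training a learner on occasional corrections goes back to private multiplicative weights (Hardt and Rothblum, 2010). Over a finite universe, this gives accuracy $\alpha$ from about $\alpha^{-3}$ samples (Bassily et al., 2016). That rate is tight if answers must also be close to the sample mean (Lyu and Talwar, 2025), which we do not require. Levels of learners and correctors also appear in Gribelyuk et al. (2026), and we claim no priority for that principle.

Our analysis borrows four further tools:

- mutual-information bounds on selection bias (Russo and Zou, 2016; Xu and Raginsky, 2017);
- the leave-one-out information bound of Feldman and Steinke (2018);
- chained exponential weights (Cesa-Bianchi et al., 2017);
- betting products (Waudby-Smith and Ramdas, 2024).

The new ingredient is a family of nested lower envelopes, which allows samples of very different accuracies and costs to be reused together.

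## 3 Proposed Algorithm and Convergence

We state the assumptions, build the estimator, and then apply it to (1). Proofs are in Appendix A.

### 3.1 Notations and Assumptions

Norms are Euclidean for vectors and Frobenius for matrices, and $\nabla g_i\in\mathbb R^{p\times d}$. We write $\Pi_R$ for the projection onto the centered ball of radius $R$.

**Definition 1.** A random point $\mathbf w$ is $\epsilon$-stationary if $\mathbb E\|\nabla F(\mathbf w)\|\le\epsilon$, and $\epsilon$-optimal if $\mathbb E F(\mathbf w)-\inf F\le\epsilon$. Sample complexity counts the draws of $\xi$. As in MSVR, each draw concerns one block and is evaluated at no more than two points.

We use the assumptions of Jiang et al. (2022), with inner batch size one.

**Assumption 1.** Each $f_i$ is $C_f$-Lipschitz and $L_f$-smooth. Each $g_i$ is $C_g$-Lipschitz and $L_g$-smooth.

**Assumption 2.** The estimates $g_i(\mathbf x;\xi)$ and $\nabla g_i(\mathbf x;\xi)$ are unbiased, and each has mean squared error at most $\sigma^2$.

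**Assumption 3.** For all $i,\mathbf x,\mathbf y$,
$$\mathbb E\|g_i(\mathbf x;\xi)-g_i(\mathbf y;\xi)\|^2\le C_g^2\|\mathbf x-\mathbf y\|^2,\qquad \mathbb E\|\nabla g_i(\mathbf x;\xi)-\nabla g_i(\mathbf y;\xi)\|^2\le L_g^2\|\mathbf x-\mathbf y\|^2.$$

**Assumption 4.** $F_*=\inf F>-\infty$ and $F(\mathbf w_0)-F_*\le\Delta_F$.

**Remark:** It follows that $\|\nabla g_i\|\le\sqrt p\,C_g$, that $\|\nabla F\|\le C_F:=C_fC_g$, and that $F$ is $L_F$-smooth with $L_F=C_fL_g+C_g^2L_f$. The notation $\widetilde{\mathcal O}$ hides logarithms and polynomial factors in $C_f,L_f,C_g,L_g,\sigma$, but no dependence on $d$. Stating the assumptions in the spectral norm would cost a further polynomial factor in $p$.

### 3.2 Multi-level Holdout Variance Reduced (MHVR) Estimator

Fix $\epsilon\in(0,1]$. The estimator runs for an epoch $t=0,\dots,K-1$, where $K$ is a power of 4. In this section $K\ge1/\epsilon$. At time $t$ it receives $\mathbf w_t$ and returns $\mathbf z_t$. The next iterate may be any function of $\mathbf w_0,\mathbf z_0,\dots,\mathbf z_t$ with $\|\mathbf w_{t+1}-\mathbf w_t\|\le\epsilon$.

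We collect the parameters here. Set
$$D=2^{\lceil\log_2(mp)\rceil},\quad N=KD,\quad M=\lceil\log_2(2N/\epsilon^2)\rceil,\quad H=\max\{1,L_fC_g\}\sqrt{2p\log(4mpD)}.$$
The accuracy levels are $h_\ell=16^{-\ell}\sqrt\epsilon$. Let $L$ be the least positive integer with $h_L\le\epsilon/(H\sqrt M)$, and set
$$\alpha=h_L,\quad \zeta=\min\Big\{\frac{\epsilon^2}{m},\frac{\alpha}{2L}\Big\},\quad \rho=\frac{\alpha}{8\sqrt K},\quad Q=1+\log_2\frac{h_0}{\rho},\quad \gamma=768pLQ^2,$$
$$\kappa=\lceil36\sqrt{L\gamma}\rceil,\quad n_\ell=\frac{\kappa h_{\ell-1}^2}{\alpha^2},\quad \lambda_\ell=\frac1{2\gamma h_{\ell-1}^2},\quad \beta=n_\ell\lambda_\ell=\frac{\kappa}{2\gamma\alpha^2}.$$
Thus $L,M,Q$ are logarithmic, $H$ and $\kappa$ are $\widetilde{\mathcal O}(\sqrt p)$, and $\alpha\ge\epsilon/(16H\sqrt M)$.

**Tracking one sequence.** Let $\mathcal D_k$ partition the epoch into $4^k$ equal intervals, or into singletons if $4^k\ge K$. For a path $\theta=(\theta_t)_{t<K}$, define
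$$\|\theta\|_*=\max\Big\{\max_t\|\theta_t\|,\ \max_{k\ge0}\max_{I\in\mathcal D_k}\max_{t,t'\in I}2^k\|\theta_t-\theta_{t'}\|\Big\}.$$
For $t\ge1$, let $b_t$ be the largest power of 2 dividing $t$, and let $t^-=t-b_t$. Put $b_0=K$.

Let $(x_t)$ be an adaptively determined sequence, and let $c\ge1$. Suppose that, conditionally on the past, we can draw i.i.d. samples as follows:

- at $t=0$, with mean $x_0$ and variance at most $c^2$;
- at $t\ge1$, with mean $x_t-x_{t^-}$ and second moment at most $(c\epsilon b_t)^2$.

A *tracker of accuracy $h\le1$* draws, at time $t$, $\lceil8\log(K/\zeta)\rceil$ groups of $\lfloor\nu_t\rfloor$ samples, where $\nu_t=1800c^2\epsilon^2Kb_t/h^2$. Among balls centered at a group mean, it finds a smallest one containing more than half of the group means. Call its center $\hat x_t$, with $\hat x_t=0$ if $\nu_t<1$. The output is
$$U_0=\hat x_0,\qquad U_t=U_{t^-}+\Pi_{c\epsilon b_t}[\hat x_t].\tag{3}$$

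**Lemma 1.** *The tracker uses $\widetilde{\mathcal O}(c^2K^2\epsilon^2/h^2)$ samples, and $\|U-x\|_*\le h$ with probability at least $1-\zeta$.*

**Base trackers and queries.** For every block, we track $g_i(\mathbf w_t)$ and $\nabla g_i(\mathbf w_t)$ at the coarse accuracy $h_0/8$, using two-point differences and $c=c_1:=\max\{1,\sigma,C_g,L_g\}$. Let $\mathbf u_t^i$ be the first output, and let $\mathbf J_t^i$ be the second output projected by $\Pi_{\sqrt pC_g}$.

One more tracker, $\mathbf a_t$, follows $\frac1m\sum_i\nabla g_i(\mathbf w_t)^\top\nabla f_i(\mathbf u_t^i)$ at accuracy $\epsilon$. It uses fresh pairs $(i,\xi)$ with uniform $i$, and $c=c_2:=2c_1(1+C_f+c_1L_f)$. Up to $\mathcal O(\epsilon)$, what remains of the gradient is
$$\mathbf R_t=\frac1m\sum_{i=1}^m(\mathbf J_t^i)^\top\big(\nabla f_i(g_i(\mathbf w_t))-\nabla f_i(\mathbf u_t^i)\big).$$

We split $\mathbf R_t$ into scalars by a randomized Hadamard transform (Ailon and Chazelle, 2009). Let the columns of $E_t\in\mathbb R^{d\times D}$ be an orthonormal basis for the span of all rows of $\mathbf J_t^1,\dots,\mathbf J_t^m$, padded with zero columns. Take a $D\times D$ Hadamard matrix $\mathsf H$ with entries $\pm1$ and a diagonal matrix $\Sigma$ of random signs. Denote the columns of $E_t\Sigma\mathsf H$ by $\omega_r$, for $tD<r\le(t+1)D$, and write $t(r)=t$.

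Redraw $\Sigma$ until $L_f\|\mathbf J_t^i\omega_r\|\le H$ for all these $r$ and all $i$. Each attempt succeeds with probability at least $1/2$, by Hoeffding's inequality and a union bound over the $mpD$ pairs of a row and a direction. The *queries*
$$q_r^i(x)=H^{-1}\big\langle\mathbf J_t^i\omega_r,\nabla f_i(x)-\nabla f_i(\mathbf u_t^i)\big\rangle$$
are then 1-Lipschitz. Since $\frac1D\sum_{t(r)=t}\omega_r\omega_r^\top=E_tE_t^\top$, we have
$$\mathbf R_t=\frac HD\sum_{t(r)=t}y_r^*\omega_r,\qquad y_r^*=\frac1m\sum_{i=1}^m q_r^i(g_i(\mathbf w_{t(r)})).\tag{4}$$

**Probes.** Let $\mathbb L_\delta=(\delta/\sqrt p)\mathbb Z^p$. Rounding to this lattice, denoted $[\cdot]_\delta$, moves a point by at most $\delta/2$.

A *level-$\ell$ probe* $X$, for $1\le\ell\le L$, consists of a uniform index $i$ and the samples for $\ell$ trackers $U^1,\dots,U^\ell$ of $g_i(\mathbf w_t)$. Their accuracies are $h_1/8,\dots,h_\ell/8$, and all samples are drawn before the epoch. With $U^0=V^0=\mathbf u^i$, define
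$$\theta^k_t=[U^k_t-\mathbf u^i_t]_\rho-[U^{k-1}_t-\mathbf u^i_t]_\rho,\qquad V^k=V^{k-1}+\theta^k,$$
subject to one safeguard. If accepting $\theta_t^k$ and holding it for the rest of the epoch would give $\|\theta^k\|_*>h_{k-1}/2$, we freeze $\theta^k$ permanently at its previous value (zero if $t=0$). Hence it is always true that
$$V^k-V^{k-1}\text{ is }\mathbb L_\rho\text{-valued},\qquad\|V^k-V^{k-1}\|_*\le h_{k-1}/2.\tag{5}$$

Define $y_r=\mathbb E_X\,q_r^i(V^L_{t(r)})$. Here $X$ is an independent level-$L$ probe, and the iterates, base trackers and queries are held fixed.

**Lemma 2.** *If $\|\mathbf u^i-g_i(\mathbf w_\cdot)\|_*\le h_0/8$ for every $i$, then $|y_r-y_r^*|\le\alpha$ for every $r$.*

**Lower envelopes.** For $s\in\mathbb R^N$, a block $i$ and a path $V$, let
$$A(s;i,V)=\sum_{r=1}^Ns_rq_r^i(V_{t(r)}).$$
Put $\Phi_L=A$. For $\ell<L$, the envelope $\Phi_\ell$ is a soft minimum of $A$ over paths within $\mathcal O(h_\ell)$ of $V$, defined as follows.

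Let $\delta_k=2^{-k}h_\ell$ and $\tau_k=256LQ\delta_k^2$, and define $\bar k$ by $\delta_{\bar k}=\rho$. Let $\Theta_k$ be the set of $\mathbb L_{\delta_k}$-valued paths that are constant on each interval of $\mathcal D_k$ and whose values have norm at most $4\delta_k$. Starting from $\phi_{\bar k+1}(V)=A(s;i,V)$, set
$$\phi_k(V)=-\tau_k\log\Big(\frac1{|\Theta_k|}\sum_{\vartheta\in\Theta_k}e^{-\phi_{k+1}(V+\vartheta)/\tau_k}\Big),\qquad\Phi_\ell(s;i,V)=\phi_0(V).\tag{6}$$
For a level-$\ell$ probe, let
$$Y_\ell(s;X)=\Phi_\ell(s;i,V^\ell)-\Phi_{\ell-1}(s;i,V^{\ell-1}).$$
We write $\partial_r$ for $\partial/\partial s_r$.

**Lemma 3.** *Every $\Phi_\ell$ vanishes at $s=0$. For all $s$, all $r$ and all probes,*
$$-\frac1{4L}\le\partial_r^2\Phi_\ell\le0,\qquad|\partial_rY_\ell|\le9h_{\ell-1},\qquad Y_\ell\ge-\gamma h_{\ell-1}^2.$$

**Remark:** The last inequality is the key property. It holds however large $s$ is, because the paths considered at level $\ell$ are also considered at level $\ell-1$.

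**Holdouts.** A *holdout* $S=(S_1,\dots,S_L)$ consists of independent probes, with $n_\ell$ probes of level $\ell$ in $S_\ell$. Its potential is
$$W(s;S)=\frac1m\sum_{i=1}^m\Phi_0(s;i,\mathbf u^i)+\frac1\beta\sum_{\ell=1}^L\sum_{X\in S_\ell}\log\big(1+\lambda_\ell Y_\ell(s;X)\big).\tag{7}$$
By Lemma 3, each logarithm has argument at least $1/2$. At $s=0$, the derivative $\partial_rW$ is a multi-level Monte Carlo estimate of $y_r$. The vector $s$ records corrections to this estimate.

We keep independent holdouts $S^0,\dots,S^{M-1}$ with vectors $s^0,\dots,s^{M-1}$, initially zero. Query $r$ is processed in three steps.

1. Draw an independent depth $j_r\in\{0,\dots,M\}$ with $\Pr(j_r\ge j)=2^{-j}$.
2. Let $\hat y_r^j=\partial_rW(s^j;S^j)$ for $j<M$, and let $\hat y_r^M=0$. For $j\le j_r$, release $\tilde y_r^j=\hat y_r^j+\alpha Z_r^j$, where the $Z_r^j$ are independent standard Gaussians.
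3. For $j<j_r$, set $s_r^j=\tilde y_r^j-\tilde y_r^{j+1}$.

Thus each holdout is corrected by another that is used half as often. Step 2 needs no future information, since the coordinates of $s^j$ beyond $r$ are still zero. The MHVR estimator is
$$\mathbf z_t=\Pi_{C_F}\Big[\mathbf a_t+\frac HD\sum_{t(r)=t}\tilde y_r^0\omega_r\Big].\tag{8}$$

For the analysis, the *ideal run* is the same procedure with $\hat y_r^M=y_r$. It coincides with the actual run unless some $j_r$ equals $M$.

**Lemma 4.** *In the ideal run, $\frac1N\sum_{r=1}^N\mathbb E(\tilde y_r^0-y_r)^2\le(3M+1)\alpha^2$.*

**Lemma 5.** *Let $\Gamma=p^{3/2}+m\epsilon$ and $C_0^2=2(1+L_f)^2+20+16C_F^2$. An epoch uses $\widetilde{\mathcal O}(\Gamma K^2)$ samples, and in the actual run*
$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|\mathbf z_t-\nabla F(\mathbf w_t)\|^2\le C_0^2\epsilon^2.$$

**Remark:** Tracking every block to accuracy $\epsilon$ by Lemma 1 would cost $\widetilde{\mathcal O}(mK^2)$. MHVR replaces $m$ by $p^{3/2}+m\epsilon$.

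### 3.3 Applying the MHVR Estimator to the FCCO Problem

We combine the estimator with normalized gradient steps, as in SPIDER.

> **Algorithm 1: MHVR method**
>
> 1. **Input:** $\mathbf w_0$, $\epsilon$, $K$ and $\Delta_F$. Let $T$ be the least positive multiple of $K$ with $T\ge\Delta_F/\epsilon^2$.
> 2. **For** $t=0,\dots,T-1$:
>    - If $K$ divides $t$, start a new epoch with fresh randomness.
>    - Compute $\mathbf z_t$ by (8).
>    - Set $\mathbf w_{t+1}=\mathbf w_t-\epsilon\,\mathbf z_t/\|\mathbf z_t\|$, with no move if $\mathbf z_t=0$.
> 3. **Return** a uniformly random point $\bar{\mathbf w}$ among $\mathbf w_0,\dots,\mathbf w_{T-1}$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $K$ be the least power of 4 with $K\ge1/\epsilon$, and let $C_1=1+2C_0+L_F/2$. Algorithm 1 satisfies $\mathbb E\|\nabla F(\bar{\mathbf w})\|\le C_1\epsilon$ and uses*
$$\widetilde{\mathcal O}\big((p^{3/2}+m\epsilon)(\epsilon^{-2}+\Delta_F\epsilon^{-3})\big)$$
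*samples. In particular, for constant $\Delta_F$, running it with $\epsilon/C_1$ finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}(p^{3/2}\epsilon^{-3}+m\epsilon^{-2})$ samples.*

**Remark:** For fixed $p$ and $m=\mathcal O(\epsilon^{-1})$, this saves the whole factor $m$ in Theorem 2 of Jiang et al. (2022), up to logarithms. The resulting order $\epsilon^{-3}$ is that of the lower bound for ordinary stochastic optimization under mean-squared smoothness (Arjevani et al., 2023).

**Remark:** The improvement concerns samples. The method stores $m$ Jacobian estimates and may make many single-block oracle calls between parameter updates. Its arithmetic cost, including evaluations of $\nabla f_i$, is polynomial for fixed $p$ but exponential in $p$ (Appendix A.3). We do not claim a better running time than MSVR.

Restarting the method gives a faster rate under the PL condition.

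**Definition 2.** $F$ is $\mu$-PL if $\|\nabla F(\mathbf w)\|^2\ge2\mu(F(\mathbf w)-F_*)$ for all $\mathbf w$.

**Theorem 2.** *Suppose Assumptions 1–4 hold, $F$ is $\mu$-PL, and $\epsilon\le\mu$. A stage-wise version of Algorithm 1 finds an $\epsilon$-optimal point with $\widetilde{\mathcal O}\big(p^{3/2}(\mu\epsilon)^{-1}+m(\mu\epsilon)^{-1/2}\big)$ samples.*

## 4 An Improved Rate for the Finite-sum Case

For (2), we begin each epoch with one pass over all $mn$ components. This gives every $g_i$ and $\nabla g_i$ exactly at the first iterate. Every tracker, including those inside probes, then starts from the exact value $U_0=x_0$.

The condition $K\ge1/\epsilon$ is used only to estimate $x_0$ in Lemma 1. Hence Lemmas 1–5 now hold for every $K\in\{1,4,16,\dots\}$, at an additional cost of $mn$ per epoch.

**Theorem 3.** *For problem (2) under Assumptions 1–4, let $K$ be the least element of $\{1,4,16,\dots\}$ with $K\ge\sqrt{mn/\Gamma}$. With exact initialization, Algorithm 1 satisfies $\mathbb E\|\nabla F(\bar{\mathbf w})\|\le C_1\epsilon$ and has sample complexity*
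$$\widetilde{\mathcal O}\Big(mn+\Delta_F\sqrt{(p^{3/2}+m\epsilon)\,mn}\;\epsilon^{-2}\Big).$$

**Remark:** Take $p$ and $\Delta_F$ constant and $m=\mathcal O(\epsilon^{-1})$. If $mn\le\epsilon^{-2}$, this bound is $\widetilde{\mathcal O}(\sqrt{mn}\,\epsilon^{-2})$. Otherwise Theorem 1 already achieves that bound. Up to logarithms, this saves a factor $\sqrt m$ over MSVR-v3.

## 5 Conclusion and Future Work

For fixed inner dimension and $m=\mathcal O(\epsilon^{-1})$, non-convex FCCO with general smooth outer functions admits, up to logarithms, the sample complexities previously established for linear $\nabla f_i$. Our results are theoretical, and a practical implementation is left open.

Two further questions remain. First, our leading term improves on MSVR only when $p^{3/2}\ll m$, and we do not know whether some dependence on $p$ is necessary. Second, it is open whether the term $m\epsilon^{-2}$, which comes from the base trackers, can be removed.

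## A Analysis

### A.1 Proof of Lemma 1

The sample count follows from $\sum_{t<K}b_t=K+\frac K2\log_2K$.

Since $K\epsilon\ge1$, we have $\nu_0\ge1$, and the samples at every time $t\ge0$ have variance at most $(c\epsilon b_t)^2$. With exact initialization, time zero has no error and this observation is not needed.

Suppose $\nu_t\ge1$, and put $v=c\epsilon b_t/\sqrt{\lfloor\nu_t\rfloor}$. Conditionally on the past, Chebyshev's inequality puts each group mean within $2v$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups have this property with probability at least $1-\zeta/K$.

In that case, the selected ball has radius at most $4v$ and contains such a group mean. The error of $\hat x_t$ is therefore at most
$$6v\le6c\epsilon b_t\sqrt{2/\nu_t}=\frac h5\sqrt{b_t/K}.$$
If $\nu_t<1$, the error is at most $c\epsilon b_t$, which obeys the same final bound. The projection in (3) cannot increase the error. By a union bound, these estimates hold at all times with probability at least $1-\zeta$.

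Let $\theta=U-x$, and let $t$ belong to a non-singleton interval $I\in\mathcal D_k$ with left endpoint $t_0$. Iterating $t\mapsto t^-$ reaches $t_0$ through gaps that are distinct powers of 2 below $K4^{-k}$. Thus
$$\|\theta_t-\theta_{t_0}\|\le\frac h5\,2^{-k}\sum_{j\ge1}2^{-j/2}\le\frac h2\,2^{-k}.$$
Together with $\|\theta_0\|\le h/5$, this gives $\|\theta\|_*\le h$. ∎

### A.2 Proof of Lemma 2

Fix the iterates and base trackers, and write $x_t=g_i(\mathbf w_t)$. By Lemma 1, an independent probe satisfies $\|U^k-x\|_*\le h_k/8$ for all $k\le L$ with probability at least $1-L\zeta$.

Rounding changes a path by at most $\sqrt K\rho=\alpha/8$ in the norm $\|\cdot\|_*$. On the above event, $\bar U^k=\mathbf u^i+[U^k-\mathbf u^i]_\rho$ therefore satisfies
$$\|\bar U^k-x\|_*\le h_k/4,\qquad\|\bar U^k-\bar U^{k-1}\|_*\le h_{k-1}/2.$$
Holding a path constant from some time onward does not increase its norm. So the safeguard is never triggered, $V^L=\bar U^L$, and $\|V_t^L-x_t\|\le\alpha/4$.

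Off this event, (5) still gives
$$\|V_t^L-x_t\|\le h_0/8+\sum_{k\ge1}h_{k-1}/2\le1.$$
The queries are 1-Lipschitz, so $|y_r-y_r^*|\le\alpha/4+L\zeta\le\alpha$. ∎

### A.3 Proof of Lemma 3

The envelopes vanish at $s=0$ by (6). Fix $\ell<L$. Note that $\bar k$ is an integer with $\bar k+1\le Q$ and $4^{\bar k}\ge K$.

**Derivatives.** Let $\pi$ be the distribution on $\Theta_k$ proportional to the summands in (6). Differentiation gives
$$\partial_r\phi_k=\mathbb E_\pi[\partial_r\phi_{k+1}],\qquad\partial_r^2\phi_k=\mathbb E_\pi[\partial_r^2\phi_{k+1}]-\tau_k^{-1}\operatorname{Var}_\pi(\partial_r\phi_{k+1}),$$
where $\phi_{k+1}$ is evaluated at $V+\vartheta$.

We claim that $|\partial_r\phi_k(V)-q_r^i(V_{t(r)})|\le8\delta_k$. The left side is zero for $k=\bar k+1$. If the claim holds for $k+1$, then for every $\vartheta\in\Theta_k$,
$$|\partial_r\phi_{k+1}(V+\vartheta)-q_r^i(V_{t(r)})|\le8\delta_{k+1}+4\delta_k=8\delta_k.$$
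Averaging proves the claim for $k$. The same inequality bounds the variance above by $64\delta_k^2$. Consequently,
$$|\partial_r\Phi_\ell-q_r^i(V_{t(r)})|\le8h_\ell,\qquad0\ge\partial_r^2\Phi_\ell\ge-\sum_{k\le\bar k}\frac{64\delta_k^2}{\tau_k}\ge-\frac1{4L}.$$
The resulting bounds are trivial for $\Phi_L=A$. By (5), for $1\le\ell\le L$,
$$|\partial_rY_\ell|\le8h_\ell+h_{\ell-1}/2+8h_{\ell-1}=9h_{\ell-1}.$$

**Path classes.** Let $\mathcal P(h)$ be the set of $\mathbb L_\rho$-valued paths with $\|\theta\|_*\le h$. For $\ell<L$, we show that
$$\mathcal P(h_\ell)\subseteq\Theta_0+\dots+\Theta_{\bar k}\subseteq\mathcal P(8h_\ell).\tag{9}$$

For the second inclusion, a sum is $\mathbb L_\rho$-valued because the lattices are nested. Its values have norm at most $\sum_k4\delta_k\le8h_\ell$. On an interval of $\mathcal D_k$, only the summands with index $k'>k$ vary. They change by at most $\sum_{k'>k}8\delta_{k'}\le8h_\ell2^{-k}$ in total.

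For the first inclusion, take $\theta\in\mathcal P(h_\ell)$. Let $t_k$ be the left endpoint of the interval of $\mathcal D_k$ containing $t$, and put $\psi_t^k=[\theta_{t_k}]_{\delta_k}$. Then $\psi^0\in\Theta_0$ and $\psi^{\bar k}=\theta$. For $k\ge1$, the path $\psi^k-\psi^{k-1}$ is $\mathbb L_{\delta_k}$-valued and constant on the intervals of $\mathcal D_k$. Moreover,
$$\|\psi_t^k-\psi_t^{k-1}\|\le\delta_k/2+\delta_{k-1}+\delta_{k-1}/2<4\delta_k.$$
So this path belongs to $\Theta_k$, and telescoping proves (9).

**Lower bound on $Y_\ell$.** Consider the points of $\mathbb L_\delta$ with norm at most $4\delta$. Their lattice cubes have volume $(\delta/\sqrt p)^p$ and lie in the ball of radius $4.5\delta$. The unit ball has volume at most $(2\pi e/p)^{p/2}$. Hence there are at most $(4.5\sqrt{2\pi e})^p\le e^{3p}$ such points, and $\log|\Theta_k|\le3p4^k$.

The soft minimum in (6) lies between the minimum and the minimum plus $\tau_k\log|\Theta_k|$. These gaps sum to at most
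$$\sum_{k\le\bar k}256LQ\,\delta_k^2\cdot3p4^k\le\gamma h_\ell^2.$$
By (9), it follows that
$$\min_{\theta\in\mathcal P(8h_\ell)}A(s;i,V+\theta)\le\Phi_\ell(s;i,V)\le\min_{\theta\in\mathcal P(h_\ell)}A(s;i,V+\theta)+\gamma h_\ell^2.\tag{10}$$
The left inequality also holds for $\ell=L$.

Since $8h_\ell=h_{\ell-1}/2$, property (5) gives
$$V^\ell+\mathcal P(8h_\ell)\subseteq V^{\ell-1}+\mathcal P(h_{\ell-1}).$$
Apply the left inequality of (10) at level $\ell$ and the right one at level $\ell-1$. This yields $Y_\ell\ge-\gamma h_{\ell-1}^2$. ∎

**Computing the envelopes.** The set $\Theta_k$ is a product over the intervals of $\mathcal D_k$. By backward induction, $\phi_k$ is a sum over those intervals, and each term depends only on the path restricted to its interval. There the accumulated offset $\vartheta^0+\dots+\vartheta^{k-1}$ is a single point of $\mathbb L_\rho$ with norm at most $8h_0$. There are at most $(Ch_0/\rho)^p$ such points, for an absolute constant $C$. Dynamic programming over intervals and offsets therefore computes $\Phi_\ell$ and $\partial_r\Phi_\ell$ in polynomial time for fixed $p$.

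### A.4 Proof of Lemma 4

Fix $j<M$. Write $S=S^j$, and let $s$ be the final value of $s^j$. Put $e_r^j=\hat y_r^j-y_r$, which is defined whether or not the answer is released. These errors are bounded, so all expectations below are finite.

**Step 1: curvature.** By Lemma 3 and $1+\lambda_\ell Y_\ell\ge1/2$,
$$\frac1{\lambda_\ell}\partial_r^2\log(1+\lambda_\ell Y_\ell)=\frac{\partial_r^2Y_\ell}{1+\lambda_\ell Y_\ell}-\frac{\lambda_\ell(\partial_rY_\ell)^2}{(1+\lambda_\ell Y_\ell)^2}\ge-\frac1{2L}-\frac{162}{\gamma}.$$
Since $n_\ell\lambda_\ell=\beta$ and $\gamma\ge768L$, we obtain
$$\partial_r^2W\ge-\frac1{4L}-\frac12-\frac{162L}{\gamma}\ge-1.$$
Starting from $W(0;S)=0$, apply Taylor's theorem to one coordinate at a time. This gives
$$\sum_r\Big(s_re_r^j-\frac{s_r^2}2\Big)\le W(s;S)-\sum_rs_ry_r.\tag{11}$$

**Step 2: an independent holdout.** Let $\mathcal R$ contain all randomness except $S$ and the noises $(Z_r^j)_r$. It includes the depths and is independent of $S$. Let $\mathcal T$ consist of $\mathcal R$ and the released values $\{\tilde y_r^j:j_r\ge j\}$.

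The holdout $S$ affects the rest of the procedure only through its releases. Hence $\mathcal T$ determines the iterates, the base trackers, the queries, $s$ and all $y_r$.

Fix $\mathcal T$, and let $S'$ be an independent holdout evaluated on these same objects. A level-$\ell$ probe has the law of the first $\ell$ levels of a level-$L$ probe. The expectations therefore telescope:
$$\frac1m\sum_i\Phi_0(s;i,\mathbf u^i)+\sum_{\ell=1}^L\mathbb E_XY_\ell(s;X)=\mathbb E_XA(s;i,V^L)=\sum_rs_ry_r.$$
The probes of $S'$ are independent, and $(1+\lambda_\ell\mathbb E_XY_\ell)^{n_\ell}\le e^{\beta\mathbb E_XY_\ell}$. Thus
$$\mathbb E_{S'}\exp\Big(\beta\Big[W(s;S')-\sum_rs_ry_r\Big]\Big)\le1.$$

The Donsker–Varadhan inequality states that $\mathbb E_PG\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^G$. Take $P$ to be the joint law of $(S,\mathcal T)$ and $P'$ the product of its marginals. With $\mathrm I$ denoting mutual information, we get
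$$\mathbb E\Big[W(s;S)-\sum_rs_ry_r\Big]\le\frac{\mathrm I(S;\mathcal T)}\beta.\tag{12}$$

**Step 3: information.** Enumerate the probes of $S$ as $X_1,X_2,\dots$, and let $X_{-k}$ denote all but the $k$-th. Independence and the chain rule give
$$\mathrm I(S;\mathcal T)=\sum_k\mathrm I(X_k;\mathcal T,X_{<k})\le\sum_k\mathrm I(X_k;\mathcal T,X_{-k})=\sum_k\mathrm I(X_k;\mathcal T\mid X_{-k},\mathcal R).$$
The $k$-th term is at most the expected KL divergence of the law of the releases given $(S,\mathcal R)$ from any reference law depending only on $(X_{-k},\mathcal R)$. Choose the reference law obtained by deleting the summand of $X_k$ from (7).

Suppose $X_k$ has level $\ell$. Given identical previous releases, the next release is Gaussian with variance $\alpha^2$ under both laws. By Lemma 3, the two means differ by
$$\frac{|\partial_rY_\ell|}{n_\ell(1+\lambda_\ell Y_\ell)}\le\frac{18h_{\ell-1}}{n_\ell}.$$
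The expected number of releases is $2^{-j}N$. The chain rule for KL divergence yields
$$\mathrm I(S;\mathcal T)\le2^{-j}N\sum_{\ell=1}^Ln_\ell\frac{(18h_{\ell-1}/n_\ell)^2}{2\alpha^2}=2^{-j}N\,\frac{162L}\kappa.$$
Using $\kappa^2\ge1296L\gamma$, we conclude that
$$\frac{\mathrm I(S;\mathcal T)}\beta\le2^{-j}N\,\frac{324L\gamma\alpha^2}{\kappa^2}\le2^{-j}N\,\frac{\alpha^2}4.\tag{13}$$

**Step 4: recursion over holdouts.** Condition on all probes and on the history just before $j_r$ is drawn. This fixes $e_r^j$ and $e_r^{j+1}$. With probability $2^{-j-1}$,
$$s_r=e_r^j-e_r^{j+1}+\alpha(Z_r^j-Z_r^{j+1}),$$
and otherwise $s_r=0$. Since $(a-b)a-\frac12(a-b)^2=\frac12(a^2-b^2)$,
$$\mathbb E\Big[s_re_r^j-\frac{s_r^2}2\Big]=2^{-j-1}\,\mathbb E\Big[\frac{(e_r^j)^2-(e_r^{j+1})^2}2-\alpha^2\Big].$$

Let $\mathcal E_j=\frac1N\sum_r\mathbb E(e_r^j)^2$. Summing over $r$ and using (11)–(13) gives
$$\tfrac12(\mathcal E_j-\mathcal E_{j+1})-\alpha^2\le\tfrac12\alpha^2,$$
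that is, $\mathcal E_j\le\mathcal E_{j+1}+3\alpha^2$. In the ideal run $\mathcal E_M=0$, so $\mathcal E_0\le3M\alpha^2$. The noise in $\tilde y_r^0$ adds $\alpha^2$. ∎

### A.5 Proof of Lemma 5

**Conditions of Lemma 1.** For the trackers of $g_i$ and $\nabla g_i$, these follow from Assumptions 2–3 and $\|\mathbf w_t-\mathbf w_{t^-}\|\le\epsilon b_t$.

For $\mathbf a_t$ with $t\ge1$, a sample is drawn after $\mathbf u_t$ has been computed, and equals
$$\nabla g_i(\mathbf w_t;\xi)^\top\nabla f_i(\mathbf u_t^i)-\nabla g_i(\mathbf w_{t^-};\xi)^\top\nabla f_i(\mathbf u_{t^-}^i).$$
By (3), $\|\mathbf u_t^i-\mathbf u_{t^-}^i\|\le c_1\epsilon b_t$. The spectral norm of $\nabla g_i(\cdot;\xi)$ has root mean square at most $C_g+\sigma\le2c_1$. Hence the sample has root mean square at most
$$(C_fL_g+2c_1^2L_f)\epsilon b_t\le c_2\epsilon b_t.$$
At $t=0$ the sample is the first term alone, with root mean square at most $2c_1C_f\le c_2$.

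**Error.** Run the actual and ideal procedures with the same randomness. Let $\mathcal G$ be the event that no depth equals $M$ and that all $2m+1$ base trackers of the ideal run meet their accuracies. Then
$$\Pr(\mathcal G^c)\le N2^{-M}+3m\zeta\le4\epsilon^2,$$
and the two runs coincide on $\mathcal G$.

We have the identity
$$\nabla F(\mathbf w_t)=\frac1m\sum_i\nabla g_i(\mathbf w_t)^\top\nabla f_i(\mathbf u_t^i)+\mathbf R_t+\frac1m\sum_i\big(\nabla g_i(\mathbf w_t)-\mathbf J_t^i\big)^\top\big(\nabla f_i(g_i(\mathbf w_t))-\nabla f_i(\mathbf u_t^i)\big).$$
On $\mathcal G$, the first term is within $\epsilon$ of $\mathbf a_t$, and the last has norm at most $L_fh_0^2=L_f\epsilon$.

The matrix with columns $\omega_r/\sqrt D$, $t(r)=t$, has spectral norm at most one. By (4), (8) and Lemma 2, on $\mathcal G$,
$$\begin{aligned}\|\mathbf z_t-\nabla F(\mathbf w_t)\|^2&\le2(1+L_f)^2\epsilon^2+\frac{2H^2}D\sum_{t(r)=t}(\tilde y_r^0-y_r^*)^2\\&\le2(1+L_f)^2\epsilon^2+\frac{4H^2}D\sum_{t(r)=t}\big[(\tilde y_r^0-y_r)^2+\alpha^2\big].\end{aligned}$$
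Average over $t$ and take expectations on $\mathcal G$. By Lemma 4, the last term contributes at most
$$4H^2(3M+2)\alpha^2\le20MH^2\alpha^2\le20\epsilon^2.$$
Off $\mathcal G$, the squared error is at most $4C_F^2$, which contributes at most $16C_F^2\epsilon^2$. This proves the error bound.

**Samples.** By Lemma 1, the $2m$ coarse trackers use $\widetilde{\mathcal O}(m\epsilon K^2)$ samples, and $\mathbf a_t$ uses $\widetilde{\mathcal O}(K^2)$. A level-$\ell$ probe uses $\widetilde{\mathcal O}(K^2\epsilon^2/h_\ell^2)$ samples. The holdouts therefore use
$$\widetilde{\mathcal O}\Big(M\sum_{\ell=1}^Ln_\ell\frac{K^2\epsilon^2}{h_\ell^2}\Big)=\widetilde{\mathcal O}\Big(\frac{\kappa K^2\epsilon^2}{\alpha^2}\Big)=\widetilde{\mathcal O}(\kappa H^2K^2)=\widetilde{\mathcal O}(p^{3/2}K^2)$$
samples. Forming the queries and envelopes uses none. ∎

### A.6 Proof of Theorem 1

If $\mathbf z_t\ne0$, then
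$$\Big\langle\nabla F(\mathbf w_t),\frac{\mathbf z_t}{\|\mathbf z_t\|}\Big\rangle\ge\|\nabla F(\mathbf w_t)\|-2\|\mathbf z_t-\nabla F(\mathbf w_t)\|.$$
Smoothness therefore gives
$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\epsilon\|\nabla F(\mathbf w_t)\|+2\epsilon\|\mathbf z_t-\nabla F(\mathbf w_t)\|+\frac{L_F\epsilon^2}2.$$
This inequality also holds when $\mathbf z_t=0$.

Sum over $t$. Apply Lemma 5 and Jensen's inequality to each epoch, conditionally on its starting point. We obtain
$$\mathbb E\|\nabla F(\bar{\mathbf w})\|\le\frac{\Delta_F}{\epsilon T}+2C_0\epsilon+\frac{L_F\epsilon}2\le C_1\epsilon.$$
There are at most $1+\Delta_F/(K\epsilon^2)$ epochs, each using $\widetilde{\mathcal O}(\Gamma K^2)$ samples. The sample bound follows from $K\le4/\epsilon$. ∎

### A.7 Proof of Theorem 2

**Boosting the success probability.** We follow the two-phase scheme of Ghadimi and Lan (2013). Run Algorithm 1 independently $\lceil\log_2(2/\delta)\rceil$ times with accuracy $\eta\le1$. By Markov's inequality, some output has gradient norm at most $2C_1\eta$ with probability at least $1-\delta/2$.

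To test an output $\mathbf w$, run one epoch on the constant path $\mathbf w$ and return $\|\mathbf z_t\|$ for a uniform $t$. By Lemma 5, this is within $2C_0\eta$ of $\|\nabla F(\mathbf w)\|$ with probability at least $3/4$. Medians of $\mathcal O(\log(2/\delta))$ repetitions achieve this accuracy for all outputs with probability at least $1-\delta/2$.

Select the output with the smallest median. With probability at least $1-\delta$, its gradient norm is at most $C_2\eta$, where $C_2=2C_1+4C_0$. The cost exceeds that in Theorem 1 only by logarithmic factors.

**Stages.** By the PL condition, we may assume $\Delta_F\le C_F^2/(2\mu)$. We may also assume $\Delta_F>\epsilon$, since otherwise $\mathbf w_0$ is already $\epsilon$-optimal. Let
$$k_*=\lceil\log_2(2\Delta_F/\epsilon)\rceil,\qquad\Delta_k=2^{-k}\Delta_F,\qquad\eta_k=\sqrt{\mu\Delta_k}/C_2\le1.$$
Stage $k=0,\dots,k_*-1$ applies the boosted method to the previous output, with gap bound $\Delta_k$ and accuracy $\eta_k$.

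Suppose the gap at the start of the stage is at most $\Delta_k$. By the PL condition, the gap at its end is at most $C_2^2\eta_k^2/(2\mu)=\Delta_{k+1}$ with probability at least $1-\delta$. So the final gap is at most $\epsilon/2$ with probability at least $1-k_*\delta$.

In every case, stage $k$ moves the iterate by at most $\Delta_k/\eta_k+4$. The final gap is therefore always at most
$$B=\Delta_F+C_F\sum_{k<k_*}(\Delta_k/\eta_k+4).$$
Choosing $\delta=\epsilon/(2k_*B)$ makes the expected gap at most $\epsilon$.

By Theorem 1, stage $k$ uses
$$\widetilde{\mathcal O}\big((p^{3/2}+m\eta_k)(\eta_k^{-2}+\mu^{-1}\eta_k^{-1})\big)$$
samples. Since $\eta_k\ge\sqrt{\mu\epsilon/2}/C_2$ and $\mu^{-1}\le(\mu\epsilon)^{-1/2}$, this is $\widetilde{\mathcal O}(p^{3/2}(\mu\epsilon)^{-1}+m(\mu\epsilon)^{-1/2})$. The number of stages is logarithmic. ∎

### A.8 Proof of Theorem 3

The descent argument in A.6 does not depend on the choice of $K$. It again gives $\mathbb E\|\nabla F(\bar{\mathbf w})\|\le C_1\epsilon$.

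If $\Gamma\le mn$, then $K\le4\sqrt{mn/\Gamma}$, and an epoch costs $mn+\widetilde{\mathcal O}(\Gamma K^2)=\widetilde{\mathcal O}(mn)$. If $\Gamma>mn$, then $K=1$, and an epoch uses only the initial pass of $mn$ samples.

In both cases, the number of epochs is at most
$$1+\frac{\Delta_F}{K\epsilon^2}\le1+\Delta_F\sqrt{\frac{\Gamma}{mn}}\;\epsilon^{-2}.$$
Multiplying the two bounds gives $\widetilde{\mathcal O}(mn+\Delta_F\sqrt{\Gamma mn}\,\epsilon^{-2})$. ∎
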